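# Test Design Over Generations: Limits and Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the design of a standardized test can do against persistent wealth inequality. We work in the Gaussian model of Acharya, Arunachaleswaran, Kannan, Roth and Ziani, in which a myopic Bayesian university values talent and wealth, and a population's admission rate becomes its mean wealth in the next generation. Their tests are linear, and disparities shrink as the test is aligned with the university's objective. We allow nonlinear and randomized tests, and study the parameter regime in which even the aligned linear test can leave a wealth trap.

We determine exactly when some sequence of tests equalizes wealth, and the frontier of admission thresholds below which it can do so at a level above $1/2$. At distance $\varepsilon$ below this frontier, $(C+o(1))/\sqrt{\varepsilon}$ distinct tests are necessary and sufficient, for an explicit constant $C$, and pass/fail tests attain the bound. We then consider tests that never change. Among those that depend only on the university's objective, a greedy scheme that pools strong applicants with weak ones is optimal up to any desired error. If the university puts positive weight on both talent and wealth, a test that departs from its objective succeeds at thresholds where all of these fail.

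## 1 Introduction

A test determines what a university can infer about its applicants, and so whom it admits. When admission builds wealth, the test also shapes the next generation of applicants. A testing body might therefore be able to end a wealth trap without moving any money and without changing what the university wants.

Acharya et al. [2022] give a model in which this possibility can be studied. Each applicant has a type $T$ (talent) and a wealth $W$. A university sees the applicant's population and a score $\beta T+(1-\beta)W$. It admits her if the posterior mean of $\alpha T+(1-\alpha)W$ clears a threshold. The admitted fraction of a population is its next mean wealth. These dynamics can have two attracting fixed points. Moving $\beta$ toward $\alpha$ brings them closer together, but both may survive at $\beta=\alpha$.

This raises our question: *when the aligned test leaves a trap, can any test remove it, and how many different tests does it take?* We let a test be any randomized function of type and wealth. We say that populations are *lifted* if all initial wealths in $[0,1]$ lead to the same limit, and this limit exceeds $1/2$. We assume throughout that the parameters lie in the regime where the aligned test can have several fixed points (Assumption 1).

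We first find the limits of test design. Let $\theta$ be the university's normalized threshold. Linear tests can lift exactly when $\theta<\theta_{\rm lin}$, and arbitrary tests exactly when $\theta<\theta_{\max}$, for explicit constants $\theta_{\rm lin}<\theta_{\max}$. When $\theta_{\max}\le\theta\le1-\theta_{\max}$, inequality persists even if every population gets its own test in every generation (Theorem 1).

Our main results concern testing bodies that can use only a few tests:

1. **Setting a Single Pass Mark.** One permanent pass/fail test lifts on more than half of the interval $[\theta_{\rm lin},\theta_{\max}]$ (Theorem 2).
2. **Changing the Test Over Time.** As $\theta\uparrow\theta_{\max}$, the least number of distinct tests that can lift is $(C+o(1))/\sqrt{\theta_{\max}-\theta}$. The lower bound holds for all tests, used in any order. The upper bound uses one pass mark, shared by all populations and lowered from time to time (Theorem 3).
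3. **Grading the Aligned Score.** Among all permanent ways of reporting the aligned score, a greedy scheme with $O(1/\varepsilon)$ grades is optimal up to $\varepsilon$ (Theorem 4). Ordinary letter grades are strictly worse (Claim 7).
4. **Departing from Alignment.** If $0<\alpha<1$, some permanent test lifts at a threshold where no permanent grading of the aligned score does (Theorem 5). The advice to align the test with the university's objective therefore does not extend to general permanent tests.

### 1.1 Discussion and Limitations

We keep the simplifications of the original model: Gaussian types and wealth, fixed variances, and one myopic university with no capacity constraint. We also assume that the testing body can commit to any function of $(T,W)$. This strengthens our impossibility results, but makes some constructions benchmarks rather than proposals. In particular, the tests in Theorems 4 and 5 are not monotone, and could reward deliberate underperformance. We do not determine the best permanent test among *all* functions of $(T,W)$ when $0<\alpha<1$. We show that the supremum of the thresholds at which such tests lift lies strictly between that for gradings and $\theta_{\max}$.

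One mechanism underlies Theorems 3 and 4. A test admits the most people when it leaves the university no surplus. But as the population grows richer, the university can keep its old admission rule, and that rule begins to earn a surplus. This surplus is no longer available to support the admission of weaker applicants. The testing body can recover it by replacing the test, or can design a test under which it grows slowly.

### 1.2 Related Work

Self-sustaining inequality under statistical inference is studied by Coate and Loury [1993]. Mouzannar et al. [2019], Heidari and Kleinberg [2021] and Pokharel et al. [2025] study the long-run effects of selection rules. Bentley et al. [2026] study the alignment of linear scores with the preferences of competing universities, in a static model.

Choosing a test is a problem of Bayesian persuasion [Kamenica and Gentzkow, 2011]. It is a standard fact in this literature that, for a single prior, a pass/fail test maximizes the probability of acceptance. Our Lemma 1 is a form of this fact. Ostrovsky and Schwarz [2010], Immorlica et al. [2019] and Liu [2026] study strategic grading for a fixed population. In the dynamic persuasion model of Renault et al. [2017], the state evolves exogenously and the sender is free to change the signal. Here the receiver's decisions determine the next prior, and the number of signal structures is limited.

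Two papers are closest to ours. Acharya et al. [2022] supply the model and the analysis of linear tests. Guo and Shmaya [2019] show that nested intervals are optimal for persuading a receiver with private information about a one-dimensional state. The nested-interval form of our grading is their idea, and Lemma 2 is an exchange argument of the same kind. They maximize expected acceptance over a given distribution of receiver types. We maximize the least fixed point of a dynamical system, and show that a single greedy pass is nearly optimal for this objective. Theorems 3 and 5 concern tests of a two-dimensional state, which their result does not cover. The integral that produces the exponent $1/2$ in Theorem 3 is the familiar one for passage near a saddle-node bifurcation [Pomeau and Manneville, 1980]. There it counts time steps, whereas we count tests, each of which may be used for arbitrarily long.

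## 2 Preliminaries

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. For a standard Gaussian $Z$, write
$$m(z)=\mathbb E[Z\mid Z\ge z]=\frac{\phi(z)}{1-\Phi(z)},\qquad \rho(z)=m(z)-z>0 .$$

**Fact 1** (Sampford [1953]). *We have $0<m'<1$ and $m''>0$.*

Since $m'=m\rho$ and $m''=m(\rho^2+m\rho-1)$, it follows that $\rho$ is decreasing and that $(1/\rho)'=(1-m\rho)/\rho^2<1$.

**Fact 2** (Tarski [1955]). *A non-decreasing map $F:[0,1]\to[0,1]$ has a least fixed point $p$, and $F(x)>x$ for all $x<p$.*

We also use that the iterates of a continuous non-decreasing self-map of a compact interval converge monotonically to a fixed point.

## 3 Model

In a population of mean wealth $x$, an applicant has independent type $T\sim\mathcal N(0,\gamma^2)$ and wealth $W\sim\mathcal N(x,\sigma^2)$, where $\gamma,\sigma>0$. We write $\mathbb P_x$ and $\mathbb E_x$ for this distribution. The university wants applicants with $\alpha T+(1-\alpha)W\ge\tau$. For $\alpha\in[0,1)$ we normalize by setting
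$$V=W+\frac{\alpha}{1-\alpha}T,\qquad \theta=\frac{\tau}{1-\alpha},\qquad s^2=\sigma^2+\Big(\frac{\alpha\gamma}{1-\alpha}\Big)^2 .$$
Thus $V\sim\mathcal N(x,s^2)$ is the aligned score, and the university wants applicants with $V\ge\theta$.

A *test* is a measurable, possibly randomized, map from $(T,W)$ to a grade $G$. The university knows the test and $x$, and *accepts* the grade $G$ if $\mathbb E_x[V\mid G]\ge\theta$. Mean wealth evolves as $\mu^{t+1}=f(\mu^t)$, where
$$f(x)=\mathbb P_x\big[\,\mathbb E_x[V\mid G]\ge\theta\,\big]$$
is the *update rule* of the test in use. A *grading* is a test that depends on $(T,W)$ only through $V$. The *pass mark* $c$ is the grading that reports whether $V\ge c$.

**Definition 1.** A *policy* specifies a test for each generation and each initial wealth $\mu^0\in[0,1]$. It is *common* if the tests do not depend on $\mu^0$. It *equalizes* if $\mu^t$ converges to a limit that does not depend on $\mu^0$. It *lifts* if, in addition, this limit exceeds $1/2$. A single test lifts if the policy that always uses it lifts.

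**Assumption 1.** $\alpha<1$, $\;0<\theta<1$, and $s<1/\sqrt{2\pi}$.

If any of these conditions fails, the aligned linear test already equalizes [Acharya et al., 2022, Section 4.2]. Assumption 1 is in force in all that follows.

## 4 Wealth Dynamics Under General Tests

### 4.1 Bounding the Update Rule

An *admission rule* is a function $q(T,W)\in[0,1]$. Its *mass* and *surplus* at wealth $x$ are
$$P_x(q)=\mathbb E_x[q],\qquad U_x(q)=\mathbb E_x[(V-\theta)q].$$
We identify events, and sets of values of $V$, with their indicators. Given a test, let $q_x$ be the probability of admission conditional on $(T,W)$ in a population of wealth $x$. Then $f(x)=P_x(q_x)$.

**Claim 1.** *For every test and all $x,y$, we have $U_x(q_x)\ge\max\{0,\;x-\theta,\;U_x(q_y)\}$.*

*Proof.* The university's decision maximizes surplus among all functions of the grade. Three such functions are to reject everyone, to admit everyone, and to admit the grades accepted at $y$. ∎

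We use the following notation for cutoff rules:
$$g_c(x)=P_x(V\ge c)=\Phi\Big(\frac{x-c}{s}\Big),\qquad z(x)=\Phi^{-1}(1-x),\qquad d(x)=x+s\,z(x),$$
with $d(0)=\infty$. The cutoff $d(x)$ keeps wealth constant at $x$, and $g_c(x)>x$ if and only if $c<d(x)$.

**Lemma 1.** *For every admission rule $q$ and all real $x,c$,*
$$U_x(q)+(\theta-c)\big(P_x(q)-g_c(x)\big)+\mathbb E_x\big[\,|V-c|\,|q-\mathbf 1_{V\ge c}|\,\big]=U_x(V\ge c).\tag{1}$$
*In particular, if $U_x(q)\ge0$ and $y\in(0,1)$ satisfies $x+s\,m(z(y))\le\theta$, then $P_x(q)\le y$.*

*Proof.* For (1), write $V-\theta=(V-c)-(\theta-c)$ and note that $(V-c)(q-\mathbf 1_{V\ge c})\le0$. For the second part take $c=x+sz(y)<\theta$. Then $g_c(x)=y$, and the right side of (1) is $y\,(x+s\,m(z(y))-\theta)\le0$. ∎

The update rule of a grading need not be continuous or monotone, but it retains some order structure. Let $L=1/(s\sqrt{2\pi})$. For $x<y$, let $R$ denote the likelihood ratio of $\mathcal N(y,s^2)$ to $\mathcal N(x,s^2)$. It is positive and strictly increasing.

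**Claim 2.** *If $q$ depends only on $V$, $U_x(q)\ge0$ and $y>x$, then*
$$U_y(q)\ge\mathbb E_x\big[(V-\theta)(R(V)-R(\theta))\,q\big],\tag{2}$$
*which is positive unless $q=0$ almost everywhere. Moreover, the update rule of any grading has a least fixed point $p\in[0,1]$, and $f(x)>x$ on $[0,p)$.*

*Proof.* To get (2), subtract $R(\theta)U_x(q)\ge0$ from $U_y(q)=\mathbb E_x[(V-\theta)R(V)q]$. For a grading, the same computation conditional on $G$ shows that a grade accepted at $x$ is accepted at $y$. Next,
$$\Big|\frac{d}{dx}P_x(q)\Big|=\frac{|\mathbb E_x[(V-x)q]|}{s^2}\le L .$$
Hence $f(y)\ge P_y(q_x)\ge f(x)-L(y-x)$. Now apply Fact 2 to $F(x)=(f(x)+Lx)/(1+L)$. ∎

**Claim 3.** *If a test has update rule $f$ at threshold $\theta$, then the same test applied to $(T,W-h)$ has update rule $x\mapsto f(x-h)$ at threshold $\theta+h$.*

*Proof.* Under $\mathbb P_x$, the pair $(T,W-h)$ has distribution $\mathbb P_{x-h}$ and aligned score $V-h$. ∎

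### 4.2 When Can Tests Eliminate Inequality?

Let $H(x)=\mathbb E_x[V\mid V\ge d(x)]=x+s\,m(z(x))$, with $H(0)=\infty$. This is the mean score of the best class that is large enough to maintain wealth $x$. Define
$$\theta_{\rm lin}=\min_{0<x\le1/2}d(x),\qquad\qquad \theta_{\max}=\min_{0<x\le1/2}H(x).$$
Since $H>d$, we have $\theta_{\rm lin}<\theta_{\max}$. Since $d'(x)=1-s/\phi(z(x))$, the first minimum is attained at the point $a\in(0,1/2)$ with $\phi(z(a))=s$. The function $d$ decreases on $(0,a]$, and $a<\theta_{\rm lin}<1/2$.

**Claim 4.** *A linear test can lift if and only if $\theta<\theta_{\rm lin}$.*

*Proof.* By Lemma 1 of Acharya et al. [2022], the score $S=\beta T+(1-\beta)W$ has update rule $\Phi((x-\theta)/s_\beta)$, where $s_\beta=\operatorname{Cov}(V,S)/\sqrt{\operatorname{Var}S}\le s$. (If $s_\beta=0$, the rule vanishes below $\theta$.) For $\theta\ge\theta_{\rm lin}$, this rule maps $[0,a]$ into itself. For $\theta<\theta_{\rm lin}$, the aligned rule $g_\theta$ exceeds $x$ on $[0,1/2]$ and is concave on $[1/2,1]$. It therefore has a single fixed point, which exceeds $1/2$. ∎

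The surplus of the best class that maintains wealth $x$ is
$$\Psi(x)=U_x(V\ge d(x))=x(H(x)-\theta).$$
We write $\Psi_0$ for this function at $\theta=\theta_{\max}$.

**Claim 5.** *$H$ has a unique minimizer $b$ on $(0,1/2]$. It satisfies $b<a$ and $d(b)+b=\theta_{\max}<1$. The number $\nu=1-\phi(z(b))/s$ lies in $(0,1/2)$, and*
$$\Psi_0(b)=\Psi_0'(b)=0,\qquad \Psi_0''(b)=\frac{1-2\nu}{1-\nu}.$$

The proof is in Appendix A. We call $b$ the *bottleneck*.

Say that a pass mark $c<\theta$ *bridges* $[x,y]\subseteq[0,1/2]$ if $U_x(V\ge c)>0$ and $c<d(u)$ for all $u\in[x,y]$. By Claim 2, it then bridges every subinterval.

**Claim 6.** *Any closed subinterval of $[0,1/2]$ on which $H>\theta$ splits into finitely many bridged intervals. If $[0,1/2]$ splits into $k$ bridged intervals, then a common policy with at most $k$ pass marks, used in decreasing order, lifts.*

*Proof.* If $H(u)>\theta$, then $\mathbb E_u[V\mid V\ge\min\{d(u),\theta\}]>\theta$. By continuity, a slightly lower mark bridges a relative neighborhood of $u$. Compactness gives the first statement.

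Suppose $c$ bridges $[x,y]$. Passing is accepted at every wealth in $[x,1]$ by Claim 2, and failing is rejected because $c<\theta$. So $f=g_c$ on $[x,1]$. This map is increasing, and $g_c(u)-u$ has a positive minimum on $[x,y]$. Hence finitely many rounds take all of $[x,1]$ into $[y,1]$.

Use the marks in turn, and keep the last one forever. Its map $g_c$ is concave on $[1/2,1]$, with $g_c(1/2)>1/2$ and $g_c(1)<1$. All populations therefore converge to its unique fixed point in that interval. Finally, replacing each mark by the smallest mark so far preserves the bridging conditions, by Claim 2. ∎

**Theorem 1.** *Under Assumption 1:*

1. *Some policy lifts if and only if $\theta<\theta_{\max}$.*
2. *Some policy equalizes if and only if $\theta<\theta_{\max}$ or $\theta>1-\theta_{\max}$.*

*In both cases a common policy with finitely many pass marks suffices. If $\theta_{\max}\le\theta\le1-\theta_{\max}$, then every test maps each of $[0,b]$ and $[1-b,1]$ into itself.*

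*Proof.* If $\theta<\theta_{\max}$, Claim 6 gives a lifting policy. If $\theta\ge\theta_{\max}$ and $x\le b$, then $x+s\,m(z(b))\le H(b)\le\theta$. By Claim 1 and Lemma 1, every test then has $f(x)\le b$. This proves part 1.

For part 2, consider the reflection $(V,x,\theta,q)\mapsto(1-V,1-x,1-\theta,1-q)$. The reflected rule has surplus $U_x(q_x)-(x-\theta)$, which is non-negative by Claim 1. So if $1-\theta\ge\theta_{\max}$, the same argument shows that $[1-b,1]$ is invariant.

If $1-\theta<\theta_{\max}$, take the lifting marks for threshold $1-\theta$ and apply them to $1-V$. The inequalities that define a bridge are strict, so ties do not arise. Thus $1-\mu^t$ follows the lifting dynamics, and all populations converge to a common limit. ∎

The second way of equalizing works by making the rich poor. From now on we study lifting.

## 5 Interventions With Few Tests

### 5.1 Setting a Single Pass Mark

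The simplest intervention is to report the aligned score as pass or fail, with a mark that never changes.

**Theorem 2.** *Under Assumption 1, a single pass mark lifts whenever $\theta<\theta_{\rm pf}:=s\,m(\theta_{\rm lin}/s)$. The ratio $(\theta_{\rm pf}-\theta_{\rm lin})/(\theta_{\max}-\theta_{\rm lin})$ exceeds $1/2$, and tends to $1$ as $s\to0$.*

*Proof.* If $\theta<\theta_{\rm pf}$, then $\mathbb E_0[V\mid V\ge\min\{\theta_{\rm lin},\theta\}]>\theta$, so a slightly lower mark bridges $[0,1/2]$. By Theorem 1, the ratio is therefore at most $1$.

Let $\zeta=z(a)>0$. Since $s=\phi(\zeta)$, we have $\theta_{\rm lin}/s=\zeta+1/m(\zeta)$. Therefore
$$\theta_{\rm pf}-\theta_{\rm lin}=s\,\rho\big(\zeta+1/m(\zeta)\big),\qquad \theta_{\max}-\theta_{\rm lin}\le H(a)-d(a)=s\,\rho(\zeta).$$
As $(1/\rho)'<1$, we have $1/\rho(\zeta+1/m(\zeta))\le1/\rho(\zeta)+1/m(\zeta)$. So the ratio is at least $m(\zeta)/(m(\zeta)+\rho(\zeta))$. This exceeds $1/2$ because $\zeta>0$, and tends to $1$ because $\zeta\to\infty$ as $s\to0$. ∎

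**Example 1.** For $s=0.2$, numerical evaluation gives $\theta_{\rm lin}\approx0.355$, $\theta_{\rm pf}\approx0.435$, $\theta_{\max}\approx0.451$ and $b\approx0.09$. At $\theta=1/2$, populations that start at $0$ and $1$ stay more than $0.8$ apart under every policy.

### 5.2 Changing the Test Over Time

Let $N(\theta)$ be the least number of distinct tests in a lifting policy. These tests may be randomized, may use $T$ and $W$ separately, and may be reused in any order.

**Theorem 3.** *Fix $\alpha,\gamma,\sigma$ satisfying Assumption 1, and let $b,\nu$ be as in Claim 5. Then*
$$\lim_{\theta\uparrow\theta_{\max}}N(\theta)\sqrt{\theta_{\max}-\theta}\;=\;C:=\pi\nu\sqrt{\frac{2b(1-\nu)}{1-2\nu}} .$$
*The limit is the same if we allow only common policies with decreasing pass marks.*

*Proof Sketch.* Near the bottleneck $\Psi$ is small. By (1), any test that maintains wealth $x$ must then admit almost exactly the applicants with $V\ge d(x)$. This forces the university's surplus to grow with wealth at rate at least about $\kappa=b\nu$. But surplus cannot exceed $\Psi$ wherever wealth is maintained. So one test can produce upward movement only within an interval of length about $\Psi/\kappa$, and a pass mark achieves this length. The number of tests is about $\int\kappa/\Psi$. Appendix B.1 has the complete argument. ∎

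In particular, for every $k$, the thresholds at which $k$ tests can lift are bounded away from $\theta_{\max}$. To first order, neither randomization nor separate access to talent and wealth reduces the number of tests needed.

### 5.3 Grading the Aligned Score

We now look for the best permanent grading. A single pass mark must already be acceptable at wealth $0$, where it admits more people than are needed for wealth to grow. The following grading instead holds strong applicants in reserve, and uses them only when growth is about to stop.

**The $\varepsilon$-ladder.** Fix $\varepsilon>0$. We build intervals $\{\theta\}=J_0\subset J_1\subset\cdots$ and wealth levels $0=x_1<x_2<\cdots$. Stage $i$ is as follows.

1. If $U_{x_i}(\mathbb R\setminus J_{i-1})\ge0$, set $J_i=\mathbb R$ and stop.
2. Otherwise, move the right endpoint of $J_{i-1}$ up, and move the left endpoint down so as to keep the interval's surplus at $x_i$ constant. Continue until its mass at $x_i$ equals $x_i+\varepsilon$ or the right endpoint reaches $+\infty$. Call the result $J_i$. If it is unbounded, stop.
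3. Let $x_{i+1}$ be the smallest $x>x_i$ with $P_x(J_i)=x+\varepsilon/2$.

In step 2, the complement of $J_{i-1}$ has negative surplus, so the left endpoint is a finite, continuous function of the right endpoint. The mass starts below $x_i+\varepsilon$. In step 3, the point $x_{i+1}<1$ exists by the intermediate value theorem. Since $P_x(J_i)$ is $L$-Lipschitz in $x$, we have $x_{i+1}-x_i\ge\varepsilon/(2+2L)$.

The construction therefore stops at a stage $n\le1+(2+2L)/\varepsilon$. The last interval is $J_n=[\ell,\infty)$ for some $\ell<\theta$, where $\ell=-\infty$ stands for $J_n=\mathbb R$. The ladder reports which *rung* $J_i\setminus J_{i-1}$ contains $V$, and gives a failing grade if $V<\ell$.

**Theorem 4.** *Under Assumption 1, suppose that some grading, used at threshold $\theta+\varepsilon$, has least fixed point $p$. Then under the $\varepsilon$-ladder at threshold $\theta$, every population converges to a limit greater than $p-\varepsilon$. If $p-\varepsilon\ge1/2$, the ladder lifts.*

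The competing grading may be randomized and may have infinitely many grades. The proof shows that the ladder leaves the university no more surplus than the competitor does. It rests on the following property of intervals.

**Lemma 2.** *Let $J=[l,r]$ with $l<\theta<r$, or $J=[l,\infty)$ with $l<\theta$. Let $q$ depend only on $V$, and suppose that $P_x(J)\le P_x(q)$ and $U_x(J)\le U_x(q)$. Then $U_y(J)\le U_y(q)$ for all $y>x$. If $J=[l,\infty)$, then in fact $q=\mathbf 1_J$ almost everywhere.*

*Proof.* The unbounded case follows from (1) with $c=l$. In the bounded case, set
$$\lambda_1=\frac{(r-\theta)R(r)+(\theta-l)R(l)}{r-l},\qquad \lambda_0=\frac{(r-\theta)(\theta-l)(R(r)-R(l))}{r-l},$$
and $h(v)=(v-\theta)(R(v)-\lambda_1)$. Both constants are positive, $R(l)<\lambda_1<R(r)$, and $h(l)=h(r)=\lambda_0$.

For $v\ge r$, both factors of $h(v)$ are at least their positive values at $r$, so $h(v)\ge\lambda_0$. For $v\in[\theta,r]$, we have $h(v)\le(v-\theta)(R(r)-\lambda_1)\le\lambda_0$. The case $v\le\theta$ is symmetric. Hence $(q-\mathbf 1_J)(h-\lambda_0)\ge0$ everywhere. Taking $\mathbb E_x$ gives
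$$U_y(q)-U_y(J)\ge\lambda_1\big(U_x(q)-U_x(J)\big)+\lambda_0\big(P_x(q)-P_x(J)\big)\ge0.\qquad∎$$

*Proof of Theorem 4.* We first describe the ladder's dynamics. Rung $i$ has non-negative surplus at $x_i$, so by Claim 2 it is accepted at every $x\ge x_i$. The failing grade is never accepted. Hence $f(x)\ge x+\varepsilon/2$ on $[0,x_n)$ and $f=g_\ell$ on $[x_n,1]$. Also $g_\ell(x_n)>P_{x_n}(J_{n-1})\ge x_n$.

Every population thus enters $[x_n,1]$, stays there, and converges to a fixed point of $g_\ell$. Let $x_{n+1}$ be the least fixed point of $g_\ell$ in $[x_n,1]$. If $x_{n+1}>1/2$, then $x_{n+1}>\ell$. Since $g_\ell$ is concave above $\ell$ and exceeds $x$ just below $x_{n+1}$, it has no larger fixed point, and the ladder lifts. So it suffices to prove that $x_{n+1}>p-\varepsilon$.

Suppose instead that $x_{n+1}\le p-\varepsilon$. Then $x_{n+1}<1$, so $\ell$ is finite and every stage used step 2. By Claims 2 and 3, shifting the competing grading gives a grading whose admission rules $q_x$ at threshold $\theta$ satisfy
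$$P_x(q_x)\ge x+\varepsilon\qquad\text{for all }x\in[0,x_{n+1}].$$
We show by induction that
$$U_{x_i}(J_{i-1})\le U_{x_i}(q_{x_i})\qquad\text{for }i=1,\dots,n+1.\tag{3}$$
For $i=1$ the left side is zero, and (3) follows from Claim 1. Suppose (3) holds for some $i\le n$. By construction,
$$U_{x_i}(J_i)=U_{x_i}(J_{i-1})\le U_{x_i}(q_{x_i}),\qquad P_{x_i}(J_i)\le x_i+\varepsilon\le P_{x_i}(q_{x_i}).$$
Lemma 2 and Claim 1 then give
$$U_{x_{i+1}}(J_i)\le U_{x_{i+1}}(q_{x_i})\le U_{x_{i+1}}(q_{x_{i+1}}),$$
which completes the induction.

At $x=x_{n+1}$ we now have $U_x(J_n)\le U_x(q_x)$ and $P_x(J_n)=x<P_x(q_x)$. This contradicts the last assertion of Lemma 2. ∎

Let $\theta_{\rm gr}$ be the supremum of the thresholds at which a single grading lifts.

**Corollary 1.** *If $\theta<\theta_{\rm gr}$, then the $\varepsilon$-ladder lifts for all sufficiently small $\varepsilon$.*

*Proof.* Some grading lifts at a threshold $\theta'>\theta$, so its least fixed point there is some $p>1/2$. Lowering the threshold weakly raises the update rule, and hence the least fixed point. Apply Theorem 4 with $\varepsilon\le\min\{\theta'-\theta,\,p-1/2\}$. ∎

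The ladder pools the strongest applicants with the weakest ones who do not fail. Ordered grades cannot match it. Call a deterministic grading a *letter grading* if each grade is an interval of scores, possibly a single point. Let $\theta_{\rm let}$ be the supremum of the thresholds at which a single letter grading lifts.

**Claim 7.** $\;\theta_{\rm lin}<\theta_{\rm pf}\le\theta_{\rm let}<\theta_{\rm gr}<\theta_{\max}$.

The proof is in Appendix B.2.

### 5.4 Departing from Alignment

A grading treats two applicants alike whenever the university values them equally. For a single generation with known wealth, this restriction does not reduce the largest possible admission rate. By Theorem 3, it also costs nothing to first order when many tests are used. For a permanent test it has a strictly positive cost.

**Theorem 5.** *Under Assumption 1, if $0<\alpha<1$, then some single test lifts at a threshold strictly greater than $\theta_{\rm gr}$.*

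*Proof Sketch.* Among applicants with the same score $V>\theta$, the wealthy ones become relatively more numerous as the population grows richer. They are therefore more useful in a late rung than in an early one. We move a few of them to late rungs, in exchange for strong applicants of ordinary wealth. The exchange leaves strong applicants to spare, and we pool these with applicants who used to fail. The gain is uniform over all near-optimal ladders. Appendix B.3 has the complete argument. ∎

## A Omitted Proofs for Section 4: Wealth Dynamics

### A.1 Proof of Claim 5

We have $H(x)=x+s\phi(z(x))/x$ and $\frac{d}{dx}\phi(z(x))=z(x)$. Thus $H(0+)=\infty$ and $H'(1/2)=1-4s\phi(0)>1-2/\pi>0$, so every minimizer is interior. Also $\theta_{\max}<H(1/2)<1/2+1/\pi<1$.

The minimizers are the zeros of $\Psi_0$, which is non-negative on $(0,1/2]$. On $(0,1/2)$,
$$\Psi_0'(x)=x+d(x)-\theta_{\max},\qquad \Psi_0''(x)=2-\frac{s}{\phi(z(x))},\qquad \Psi_0'''(x)=\frac{s\,z(x)}{\phi(z(x))^2}>0 .$$
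Let $b$ be the smallest minimizer. Then $\Psi_0(b)=\Psi_0'(b)=0$. We must have $\Psi_0''(b)>0$, since otherwise $\Psi_0$ would be negative just below $b$. So $\Psi_0$ is strictly convex on $[b,1/2]$, and $b$ is unique.

From $\Psi_0'(b)=0$ we get $b=\theta_{\max}-d(b)=H(b)-d(b)=s\rho(z(b))$. Therefore
$$1-\nu=\frac{b\,m(z(b))}{s}=m'(z(b))\in(0,1).$$
This gives $\nu>0$ and $b<a$. Finally, $\Psi_0''(b)=2-1/(1-\nu)>0$ gives $\nu<1/2$. ∎

## B Omitted Proofs for Section 5: Interventions

### B.1 Proof of Theorem 3

Let $\varepsilon=\theta_{\max}-\theta$, so that $\Psi(x)=\Psi_0(x)+\varepsilon x$. Let $\kappa=b\nu$, and fix $\eta\in(0,1/2)$.

**Local estimates.** We claim that there is a $\delta>0$ such that $I=[b-\delta,b+\delta]\subset(0,a)$ and the following hold for all $\varepsilon\in(0,\delta/2)$ and all $x\le y$ in $I$:

- **(a)** $|\Psi'(x)|\le\eta\kappa$ and $\theta-d(x)\ge\kappa$.
- **(b)** $U_x(V\ge d(y))\ge\Psi(x)-(1+\eta)\kappa(y-x)$.
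- **(c)** Every admission rule with $P_x(q)\ge x$ and $U_x(q)\ge0$ has $U_y(q)\ge(1-\eta)\kappa(y-x)$.

In proving these, all limits are as $\delta\to0$, and are uniform in the other variables. Part (a) holds because $\Psi'(x)\to0$ and $\theta-d(x)\to b>\kappa$.

For (b), the left side equals $\Psi(x)$ at $y=x$. Its derivative in $y$ is
$$(\theta-d(y))\cdot\frac1s\,\phi\Big(\frac{d(y)-x}{s}\Big)\cdot d'(y)\;\longrightarrow\;b\,(1-\nu)\cdot\frac{-\nu}{1-\nu}=-\kappa .$$

For (c), let $c=d(x)$ and $q^*=\mathbf 1_{V\ge c}$. By (1) and (a), $\mathbb E_x[|V-c|\,|q-q^*|]\le\Psi(x)$. Splitting according to whether $|V-c|\le\sqrt{\Psi(x)}$ gives
$$\mathbb E_x|q-q^*|\le(2L+1)\sqrt{\Psi(x)}\to0 .$$
For $u\in I$,
$$\frac{d}{du}U_u(q)=\mathbb E_x\Big[\frac{(V-\theta)(W-u)}{\sigma^2}\,\frac{d\mathbb P_u}{d\mathbb P_x}\;q\Big].$$
The factor multiplying $q$ is uniformly bounded in $L^2(\mathbb P_x)$. Since $|q-q^*|\le1$, Cauchy–Schwarz gives
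$$\frac{d}{du}U_u(q)=\frac{d}{du}U_u(q^*)+o(1)=g_c(u)-(\theta-c)g_c'(u)+o(1)\;\longrightarrow\;b-b(1-\nu)=\kappa .$$
Integrating from $x$ to $y$ proves (c).

**A measure on $I$.** Fix this $\delta$, and let $\Lambda(E)=\int_{E\cap I}\kappa/\Psi(x)\,dx$. For any fixed interval $E$ with $b$ in its interior, the substitution $x=b+w\sqrt\varepsilon$ gives
$$\lim_{\varepsilon\to0}\sqrt\varepsilon\,\Lambda(E)=\int_{\mathbb R}\frac{\kappa\,dw}{b+\Psi_0''(b)w^2/2}=C.\tag{4}$$
Dominated convergence applies because, on $I$, $\Psi(x)$ is at least a positive constant times $\varepsilon+(x-b)^2$.

**Upper bound.** Suppose $x\le y$ lie in $I$ and $y-x\le(1-\eta)\Psi(x)/\kappa$. By (b), $U_x(V\ge d(y))>0$. Since $d$ is decreasing and less than $\theta$ on $I$, a mark slightly below $d(y)$ bridges $[x,y]$.

Cross $I$ from left to right in steps of length $(1-\eta)\Psi(x)/\kappa$, truncating the last step. By (a), $\Psi\le(1+\eta)\Psi(x)$ on the step that starts at $x$. So every step but the last has $\Lambda$-measure at least $(1-\eta)/(1+\eta)$.

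At threshold $\theta_{\max}$, Claim 6 splits $[0,b-\delta]$ and $[b+\delta,1/2]$ into finitely many bridged intervals. The same marks bridge them for all small $\varepsilon$. By Claim 6 again, a common policy with at most
$$\frac{1+\eta}{1-\eta}\,\Lambda(I)+O(1)$$
decreasing pass marks lifts.

**Lower bound.** Fix any test, and let $X=\{x\in I:f(x)\ge x\}$. For $x\le y$ in $X$, we apply (c), Claim 1, (1) and (a) to get
$$(1-\eta)\kappa(y-x)\le U_y(q_x)\le U_y(q_y)\le\Psi(y)-\kappa(f(y)-y).$$
Let $x_*=\inf X$. Letting $x$ tend to $x_*$ within $X$, we find that for every $y\in X$,
$$\Psi(y)\ge(1-\eta)\kappa\,(f(y)-x_*).$$
By (a), it follows that $\Psi\ge(1-2\eta)\kappa(f(y)-x_*)$ on $[x_*,f(y)]\cap I$. Thus $\Lambda([x_*,f(y)])\le1/(1-2\eta)$. These intervals share a left endpoint, so
$$\Lambda\Big(\bigcup_{y\in X}[x_*,f(y)]\Big)\le\frac1{1-2\eta}.\tag{5}$$

Next we show that a population cannot jump over the bottleneck. Choose $b'\in(b-\delta,b)$, independent of $\varepsilon$, with $s\,m(z(b'))\le s\,m(z(b))+\delta/2$. If $x<b-\delta$, then $x+s\,m(z(b'))\le\theta_{\max}-\delta/2<\theta$. By Lemma 1, every test then has $f(x)\le b'$.

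Now follow the population with $\mu^0=0$ under a lifting policy. For each $u\in(b',b+\delta]$ there is a time $t$ with $\mu^t<u\le\mu^{t+1}$. By the previous paragraph, $\mu^t\in I$. So $u$ lies in the union in (5) for the test used at time $t$. These unions therefore cover $(b',b+\delta]$, and
$$N(\theta)\ge(1-2\eta)\,\Lambda\big((b',b+\delta]\big).$$
Apply (4) to both bounds, and then let $\eta\to0$. ∎

### B.2 Proof of Claim 7

The first two inequalities follow from Theorem 2, and the last from Theorems 1 and 3. It remains to show that $\theta_{\rm let}<\theta_{\rm gr}$. Write $c=\theta_{\rm lin}$.

Suppose a letter grading lifts at some $\theta>c$. Let the grade containing $\theta$ have endpoints $l\le\theta\le r$. Grades above it are always accepted, and grades below it are always rejected. So $f(x)=g_l(x)$ when this grade is accepted, and $f(x)=g_r(x)$ otherwise. By Claim 2, $f(x)>x$ on $[0,1/2]$. Taking $x=a$ gives $l<c$.

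Let $y(r)\in[0,a)$ solve $d(y)=r$, with $y(\infty)=0$. This is a fixed point of $g_r$, so the grade containing $\theta$ must be accepted there. Removing scores below $c$ raises surplus, so
$$U_{y(r)}([c,r])\ge0.\tag{6}$$
The left side is continuous in $(\theta,r)$, including at $r=\infty$. By compactness, (6) holds at $\theta=\theta_{\rm let}$ for some $r\in[\theta,\infty]$. Fix this $\theta$ and $r$.

We will find $\delta>0$, a point $y<1/2$, and a partition of $[c-\delta,\infty)$ into $A_1$ and $A_2$, such that
$$U_0(A_1)>0,\qquad U_y(A_2)>0,\qquad P_x(A_1)>x\ \text{ on }[0,y].$$
These inequalities persist at slightly larger thresholds. At such a threshold, use the grades $A_1$, $A_2$ and fail. Then $f(x)-x$ is bounded below by a positive constant on $[0,y]$, and $f=g_{c-\delta}$ on $[y,1]$. This grading lifts because $c-\delta<\theta_{\rm lin}$, which will prove the claim.

*Case $r<\infty$.* Take $y=y(r)$, $A_1=[c-\delta,c+\delta]\cup[r,\infty)$ and $A_2=(c+\delta,r)$, with $\delta$ small. The first inequality holds because $U_0([r,\infty))>0$. The second follows from (6). The third holds because $g_r(x)\ge x$ on $[0,y]$.

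*Case $r=\infty$.* Choose a short non-degenerate interval $A\subset(c,\infty)$ around $\theta$ with $U_0(A)=0$. Choose $y\in(0,1/2)$ with $P_x(A)>x$ on $[0,y]$. By (6) and Claim 2, $U_y([c,\infty)\setminus A)>0$. Obtain $A_1$ by raising the right endpoint of $A$ by $\delta$, and let $A_2=[c-\delta,\infty)\setminus A_1$. All three inequalities hold for small $\delta$. ∎

### B.3 Proof of Theorem 5

Let $\theta\in[\theta_{\rm pf},\theta_{\rm gr})$, and take $\varepsilon$ small enough that the $\varepsilon$-ladder lifts. We construct a test that lifts at $\theta+\delta$, where $\delta>0$ depends only on $\alpha,\gamma,\sigma$. Taking $\theta>\theta_{\rm gr}-\delta$ then proves the theorem. All constants below, including the generic positive constants $c_1,c_2$, are independent of $\theta$ and $\varepsilon$.

**Truncating the ladder.** Since $g_\ell(a)\ge f(a)>a$, we have $\ell<\theta_{\rm lin}$. Let $j$ be the first index with $\theta_{\rm lin}\in J_j$. Keep the rungs $Q_i=J_i\setminus J_{i-1}$ for $i<j$, set $Q_j=[\theta_{\rm lin},\infty)\setminus J_{j-1}$, and fail everyone else. Rung $j$ has lost only scores below $\theta$ and gained only scores above $\theta$. So $U_{x_i}(Q_i)\ge0$ for all $i\le j$.

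Let $p$ be the fixed point of $g_{\theta_{\rm lin}}$ in $(1/2,1)$. Then $g_{\theta_{\rm lin}}(x)\ge x$ on $[0,p]$. By concavity, $0<g_{\theta_{\rm lin}}'<1$ on $[p,1]$. Since $x_j\le P_{x_j}(J_{j-1})<g_{\theta_{\rm lin}}(x_j)$, we have $x_j<p$. Writing $Q(x)$ for the union of the rungs with $x_i\le x$, we get
$$P_x(Q(x))\ge x\qquad\text{for }x\in[-1,p].\tag{7}$$

**Early and late rungs.** Call a rung *late* if it meets $[2,3]$. If $Q_i$ is late, then $J_i$ contains $[\theta,2]$ or $[\theta_{\rm lin},\theta]$. If stage $i$ used step 2, then $x_i+\varepsilon\ge P_{x_i}(J_i)\ge c_1$. If it used step 1, then $x_i-\theta=U_{x_i}(\mathbb R)\ge0$, because $U_{x_i}(J_{i-1})\ge0$ by Claim 2. So there is a constant $y>0$ such that, for small $\varepsilon$, every late rung has $x_i\ge3y$.

Call a rung *early* if it meets $[\theta+h,\theta+2h]$, for a small constant $h>0$. If $Q_i$ is early, the part of $J_{i-1}$ above $\theta$ has length at most $2h$ and surplus $O(h^2)$. We have $U_{x_i}(J_{i-1})\ge0$, and the density of $V$ is bounded below on $[\theta-1,\theta]$. So the part of $J_{i-1}$ below $\theta$ has length $O(h)$. Hence $x_i\le P_{x_i}(J_{i-1})=O(h)$. Fix $h$ so that every early rung has $x_i\le y$.

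**The exchange.** Let $k$ be a large constant, and set $K=\sigma^2k$ and $t=e^{-yk/2}$. Consider three boxes in the $(V,W)$-plane:
$$A=[\theta+h,\theta+2h]\times[K,K+1],\qquad B=[2,3]\times[0,1],\qquad D=[-1,0]\times[K,K+1].$$
Because $0<\alpha<1$, the pair $(V,W)$ has a positive continuous density. So, for all small enough $\lambda>0$ given $k$, the test can randomly flag applicants in each box so that under $\mathbb P_0$ they are uniform on the box, with total masses
$$\lambda\ \text{ in }A,\qquad \lambda e^{2yk}\ \text{ in }B,\qquad \lambda\sqrt t\ \text{ in }D.$$
For $x\in[-1,1]$, the likelihood ratio $d\mathbb P_x/d\mathbb P_0=\exp\big((xW-x^2/2)/\sigma^2\big)$ is within a constant factor of $e^{xk}$ on $A\cup D$, and of $1$ on $B$. These factors, and $c_1,c_2$ below, do not depend on $k$ or $\lambda$.

Remove all flagged applicants from their grades, and reassign them at random as follows.

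- An early rung that held a share $\omega$ of the $A$-sample receives a share $\omega$ of the $B$-sample.
- A late rung that held a share $\omega$ of the $B$-sample receives a share $t\omega$ of the $A$-sample.
- The remaining share $1-t$ of the $A$-sample forms a new grade together with the $D$-sample.

We choose $k$ large and then $\lambda$ small, so that the following hold.

*Each early rung is still accepted on $[x_i,1]$.* For $x\le3y/2$, its surplus changes by at least $\lambda\omega(c_1e^{2yk}-c_2e^{3yk/2})\ge0$. For $x\ge3y/2$, we have $x-x_i\ge y/2$, and the rung meets $[\theta+h,\theta+2h]$ in a set of length $\omega h$. So by (2) its original surplus is at least $c_1\omega$, while it loses at most $c_2\lambda\omega e^k$.

*Each late rung is still accepted on $[x_i,1]$.* Here $x\ge3y$, so its surplus changes by at least $\lambda\omega(c_1e^{5yk/2}-c_2e^{2yk})\ge0$.

*The new grade is accepted on $[-1,1]$.* Its surplus is at least $\lambda e^{xk}(c_1(1-t)-c_2\sqrt t)>0$.

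All other rungs are unchanged, and the failing grade is still rejected.

**The new dynamics.** At wealth $x$, every applicant in $Q(x)$ is still admitted, except possibly for a share $t$ of the $A$-sample. Indeed, the $B$-sample has only moved to earlier rungs. The $D$-sample, which lies outside $Q(x)$, is now admitted as well. By (7), the new update rule satisfies
$$f(x)\ge x+\lambda e^{xk}(c_1\sqrt t-c_2t)\ge x+2\delta\qquad\text{on }[-1,p],$$
for a constant $\delta\in(0,1-\theta_{\max})$. On $[p,1]$ every rung is accepted, so $f$ is $g_{\theta_{\rm lin}}$ plus the mass of the $D$-sample. For small $\lambda$, this gives $0<f'<1$ on $[p,1]$.

Finally, shift the test by $\delta$. By Claim 3, its update rule at threshold $\theta+\delta$ is $f(x-\delta)$. This is at least $x+\delta$ on $[0,p+\delta]$, and is a contraction of $[p+\delta,1]$ into itself. All populations therefore converge to a common limit above $p>1/2$. ∎
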